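# A Randomized Momentum Cycle for SPD Systems Is Instance Optimal among Stable Multigrid Cycles, up to a Factor of the Number of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which multigrid (MG) cycle is best for a given symmetric positive definite system, on a given Galerkin hierarchy whose smoothers do not increase the energy norm of the error. Call a linear cycle stable if it does not increase this norm on any such hierarchy. Its coefficients and its order of visiting the levels are otherwise arbitrary, and may be tuned to the matrix and the right-hand side. We show that one randomized Nesterov-type cycle, the R-cycle, competes with all stable cycles on every instance, although it uses only the cost of each level. Suppose that these costs decrease geometrically over $J$ levels, and that a stable cycle turns the error $e$ into $e'$ with work $W$, at least that of one fine-level smoothing step. Then the R-cycle reaches the mean square error $\|e'\|^2+\delta^2\|e\|^2$, for $0<\delta\le1$, with expected work $O(JW/\delta)$. The factor $J$ is unavoidable for schedules that depend only on the level costs. A variant of linear expected cost converges uniformly in mean square whenever some stable cycle of linear cost, with geometrically decaying work per level, converges uniformly. The main tool is a sharp noncommutative Markov inequality. We also prove lower bounds for nonlinear cycles, such as the K-cycle, on enlargements of the given hierarchy.

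**Key words.** Multigrid, Nesterov acceleration, instance optimality, Markov inequality, lower bounds

**AMS subject classifications.** 65N55, 65F10, 65Y20, 41A17

## 1. Introduction

A multigrid (MG) method consists of a hierarchy and a cycle. In algebraic multigrid the hierarchy is often too weak for the V-cycle, and many stronger cycles have been designed for symmetric positive definite (SPD) problems. The algebraic multilevel iteration (AMLI)-cycle [3, 19] accelerates the coarse-level solves with Chebyshev polynomials. The K-cycle [11, 17] uses flexible conjugate gradient steps instead. Other work changes the visiting order [2], optimizes the smoothing polynomial [13], or searches for good cycles automatically [18]. Niu and Hu [16] built cycles from the heavy ball and Nesterov methods. They observed that their N-cycle performs very well without any eigenvalue estimates.

The theory treats these cycles one at a time, mostly through sufficient conditions such as a two-grid bound on every level. The identity of Xu and Zikatanov [21] is exact, but it concerns a prescribed product of subspace corrections. Lower bounds in optimization [14, 20] cover all methods, but they are proved on specially constructed problems. This leaves two questions. How well can any cycle do on a given problem? Is there one cycle that always does about as well as the best?

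We answer both for SPD matrices and Galerkin hierarchies with nonexpansive smoothers. The competing cycles are linear and *stable*: they do not increase the error when they are run on another hierarchy. The V-, W- and F-cycles, the standard Chebyshev AMLI-cycle and the linear parameter-free N-cycles with two or three steps are stable. So are many schemes that are not recursive at all. We compare them with a randomized momentum cycle, the R-cycle. The work estimates below assume that the level costs decrease geometrically.

1. On every hierarchy, the progress of every stable cycle is limited by an explicit Markov-type inequality (Theorem 3.1).
2. For every matrix, hierarchy and initial error $e$, the R-cycle matches the squared error of any stable cycle in expectation, up to $\delta^2\|e\|^2$. Its expected work is larger by a factor $O(J/\delta)$, where $J$ is the number of levels (Theorem 5.1 and Corollary 5.2). No schedule that depends only on the level costs can avoid the factor $J$ (Proposition 5.4).
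3. One R-cycle of linear expected cost converges uniformly in mean square whenever a stable cycle of linear cost with geometrically decaying work per level converges uniformly (Corollary 5.3).
4. For arbitrary methods, including nonlinear and unstable ones, we take the worst case over hierarchies that are at least half as strong as the given one. For a schedule with at least $\ell$ steps on level $\ell$, one eigenvalue determines the required multiple of the schedule within absolute constants (Theorem 5.5).

The recurrence behind the R-cycle and its Lyapunov function come from accelerated coordinate descent with nonuniform sampling [1, 15]. Its implementation uses a change of variables from [7, 12], and accelerated random subspace corrections were studied in [9]. The new ingredient is the lower bound on a given hierarchy, which turns out to involve the same operator as the upper bound. Its proof is close in spirit to lower bounds for quantum search [4, 22]. Theorem 3.4 is a multilevel version of Greenbaum's proof that the conjugate gradient bound is sharp [8]. We know of no earlier instance optimality theorem for MG cycles.

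Section 2 defines hierarchies and cycles, and section 3 proves the lower bounds. Section 4 presents the R-cycle, and section 5 proves its optimality. Section 6 applies the results to unsmoothed aggregation, and section 7 concludes.

## 2. Preliminaries

### 2.1. Multigrid Hierarchies

We solve $Ax=b$ with $A\in\mathbb R^{n\times n}$ SPD. Throughout, $(u,v)=u^TAv$. Norms, orthogonality, adjoints $^*$ and operator inequalities refer to this inner product.

A *hierarchy* with $J$ levels consists of prolongations $P_\ell\in\mathbb R^{n_\ell\times n_{\ell+1}}$ of full column rank, restrictions $R_\ell=P_\ell^T$, matrices $A_1=A$ and $A_{\ell+1}=R_\ell A_\ell P_\ell$, and smoothers $M_\ell$ with
$$\|I-M_\ell A_\ell\|_{A_\ell}\le 1,\qquad \ell=1,\dots,J.$$
An exact coarsest solve is the case $M_J=A_J^{-1}$. We assume no approximation property.

Let $I_1=I$ and $I_\ell=P_1\cdots P_{\ell-1}$, and let $V_\ell$ be the range of $I_\ell$. Define
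$$D_\ell=I_\ell M_\ell I_\ell^TA,\qquad S_\ell=I-D_\ell,\qquad T_\ell=\tfrac14(D_\ell+D_\ell^*)=I_\ell\bar M_\ell I_\ell^TA,$$
where $\bar M_\ell=(M_\ell+M_\ell^T)/4$. Then $\|S_\ell\|\le1$ and $0\le T_\ell\le I$. Conversely, subspaces $\mathbb R^n=V_1\supseteq\dots\supseteq V_J$ and operators with $\|S_\ell\|\le1$ define a hierarchy whenever the ranges of $I-S_\ell$ and $I-S_\ell^*$ lie in $V_\ell$.

For $\nu=(\nu_1,\dots,\nu_J)$, put
$$T(\nu)=\sum_{\ell=1}^J\nu_\ell^2\,T_\ell,\qquad \lambda(\nu)=\lambda_{\min}(T(\nu)).\tag{2.1}$$
Thus $T(\nu)$ is $A$ preconditioned by a weighted additive multilevel method, as in [6].

A *smoothing step* on level $\ell$ is one application of $M_\ell$ or $M_\ell^T$. Its cost is $c_\ell$, where $c_1\ge\dots\ge c_J>0$. Applications of $A_\ell$, $P_\ell$, $R_\ell$ and vector operations on that level cost $O(c_\ell)$. We write
$$\gamma=\max_\ell\ c_\ell^{-1}\sum_{i\ge\ell}c_i .$$
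This number is bounded when the costs decrease geometrically.

### 2.2. Methods and Cycles

On each level, a MG code holds two types of vectors, residuals and corrections. A *method* starts from the initial residual on level 1 and performs finitely many of the following operations:

- form a linear combination of stored vectors of the same type and level;
- restrict a residual, or prolongate a correction;
- apply $A_\ell$ to a correction, which gives a residual;
- apply $M_\ell$ or $M_\ell^T$ to a residual, which gives a correction.

It then adds a correction on level 1 to the initial guess. Memory is unlimited. The operations and scalars may be chosen in any way, even with knowledge of the solution. The K-cycle and outer Krylov iterations are therefore included.

If a method makes $N_\ell$ smoothing steps on level $\ell$, its *work* is $W=\sum_\ell N_\ell c_\ell$. Competing methods are charged only for these steps, whereas the R-cycle will be charged for all operations. A possibly random method *halves the error* if it turns every initial error $e$ into an error with mean square at most $\|e\|^2/4$.

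**Lemma 2.1.** *Suppose that a method makes at most $N_\ell$ smoothing steps on level $\ell$. Then it turns the error $e$ into $p(D)e$, where $p$ is a real noncommutative polynomial in the $D_\ell$ and $D_\ell^*$ with constant term 1. Each monomial of $p$ has at most $N_\ell$ factors from level $\ell$.*

*Proof.* By induction, every residual on level $\ell$ has the form $I_\ell^TAg(D)e$. Likewise, every correction $y$ on level $\ell$ satisfies $I_\ell y=g(D)e$ for a polynomial $g$ without constant term. Transfers and applications of $A_\ell=I_\ell^TAI_\ell$ leave $g$ unchanged. A smoothing step multiplies it on the left by $D_\ell$ or $D_\ell^*$. ∎

**Definition 2.2.** A *linear cycle* is a method whose operations and scalars are fixed. It has a fixed polynomial $p$ and the error operator $E=p(D)$. For $\Lambda\ge1$, it is *$\Lambda$-stable* if $\|p(D)\|\le\Lambda$ on every hierarchy for $A$ with $J$ levels. It is *stable* if this holds with $\Lambda=1$.

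The fixed choices may have been tuned to one hierarchy and one right-hand side.

**Remark 2.3.** The V-, W- and F-cycles are products of the $S_\ell$ and $S_\ell^*$, so they are stable.

Now consider an AMLI-cycle whose coarse-level error polynomials map $[0,1+\eta]$ into $[-\eta,1]$ for some $\eta\in[0,1]$. Write its coarsest solve as a presmoothing step followed by a postsmoothing step. By induction over the levels, its error operators are self-adjoint with spectrum in $[-\eta,1]$. Hence it is stable.

This covers the nonnegative Chebyshev polynomials of [19] with $\eta=0$. It also covers the N-cycle of [16] with $\lambda_{\min}=0$, $\lambda_{\max}=1$ and a Richardson first step. For two and three steps, its polynomials are $(1-x)(1-2x)$ and $(1-x)^2(1-4x)$, and one can take $\eta=1/8$ and $\eta=1/4$.

### 2.3. Two Facts from Approximation Theory

An *exponential sum of type $\sigma$* is a real linear combination of finitely many functions $\cos\omega t$ and $\sin\omega t$ with $0\le\omega\le\sigma$.

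**Theorem 2.4** (Bernstein, Duffin–Schaeffer; see [5, Chapter 11]). *If $F$ is an exponential sum of type $\sigma$ and $|F|\le\Lambda$ on $\mathbb R$, then $F'^2+\sigma^2F^2\le\sigma^2\Lambda^2$ on $\mathbb R$. In particular, $|F'|\le\sigma\Lambda$ and $|F''|\le\sigma^2\Lambda$.*

**Lemma 2.5.** *Let $0\le\theta<1$ and let $d\ge0$ be an integer. There are nodes $x_0,\dots,x_d\in[\theta^2,1]$ and numbers $\alpha_0,\dots,\alpha_d$ such that*
$$g(0)=\sum_i\alpha_ig(x_i)\quad\text{if }\deg g\le d,\qquad \sum_i|\alpha_i|=\cosh(2d\operatorname{artanh}\theta).$$

*Proof.* For $d=0$ take $x_0=\alpha_0=1$. Otherwise let $C_d$ be the Chebyshev polynomial, and let $x_0<\dots<x_d$ be the points where $C_d\big((1+\theta^2-2x)/(1-\theta^2)\big)$ equals $(-1)^i$. Let $\alpha_i$ be the value at 0 of the $i$th Lagrange basis polynomial. Then $(-1)^i\alpha_i\ge0$. Interpolating the shifted Chebyshev polynomial gives $\sum|\alpha_i|=C_d\big((1+\theta^2)/(1-\theta^2)\big)$, which is the stated value. ∎

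## 3. Lower Bounds for Multigrid Cycles

### 3.1. Stable Cycles

Markov's inequality says that a bounded polynomial of degree $N$ cannot reduce an eigencomponent much when its eigenvalue is far below $N^{-2}$. The operators $S_\ell$ do not commute, so we cannot argue with common eigenvectors. Instead, we deform the hierarchy until a chosen vector is fixed by every smoother.

**Theorem 3.1.** *Let $E=p(D)$ be the error operator of a $\Lambda$-stable cycle on a given hierarchy. Let $\|v\|=1$ and $\psi_\ell=\arccos(S_\ell v,v)$. Give each factor from level $\ell$ the weight $\psi_\ell$, and let $\sigma$ be the largest total weight of a monomial of $p$. In particular, $\sigma\le\sum_\ell N_\ell\psi_\ell$. Then*
$$\|v-E^*v\|\le\Lambda\sigma,\qquad |1-(Ev,v)|\le\tfrac12\Lambda\sigma^2.\tag{3.1}$$
*If $\Lambda=1$ and $\sigma\le\pi$, then $(Ev,v)\ge\cos\sigma$.*

*Proof.* Fix a level and drop its index. The Halmos dilation [10]
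$$U=\begin{pmatrix}S&(I-SS^*)^{1/2}\\ (I-S^*S)^{1/2}&-S^*\end{pmatrix}$$
is orthogonal on $\mathbb R^n\oplus\mathbb R^n$. Identify $v$ with $(v,0)$. Since $(Uv,v)=\cos\psi$, there is a unit vector $u\perp v$ with
$$Uv=\cos\psi\;v+\sin\psi\;u .$$
If $\psi$ is 0 or $\pi$, take $u=(0,v)$. Let $G(\alpha)$ rotate the plane of $v$ and $u$ by the angle $\alpha$ and fix its orthogonal complement. For real $t$, define $S(t)$ as the upper left block of $G((t-1)\psi)U$. This family has four properties.

(a) $\|S(t)\|\le1$ and $S(1)=S$.

(b) $S(t)=X_0+X_1\cos t\psi+X_2\sin t\psi$ with constant matrices $X_i$.

(c) $(S(t)v,v)=\cos t\psi$. Since $\|S(0)\|\le1$, it follows that $S(0)v=S(0)^*v=v$.

(d) The range of $S(t)-S$ lies in $\operatorname{span}\{v,Sv\}$, and that of its adjoint lies in $\operatorname{span}\{v,S^*v\}$.

For (d), note that the plane of rotation is spanned by $v$ and $Uv$ when $0<\psi<\pi$. In the other two cases, $Sv=S^*v=\pm v$ and the plane is invariant under $U$, so both ranges lie in $\operatorname{span}\{v\}$.

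Apply this construction on every level. By (a) and (d), the $S_\ell(t)$ define a hierarchy for each $t$, with the nested spaces $V_\ell+\operatorname{span}\{v\}$. Put $D_\ell(t)=I-S_\ell(t)$ and $E(t)=p(D(t))$. Stability gives $\|E(t)\|\le\Lambda$ for all $t$. By (b), the entries of $E(t)$ are exponential sums of type $\sigma$. Moreover, $E(1)=E$, and $E(0)^*v=v$ by (c).

For a unit vector $e$, Theorem 2.4 applied to $F(t)=(E(t)e,v)$ gives
$$|(e,E^*v-v)|=|F(1)-F(0)|\le\Lambda\sigma .$$
This proves the first inequality.

Now take $e=v$, so that $F(0)=1$. By (c), both $D_\ell(t)v$ and $D_\ell(t)^*v$ are $O(t)$ as $t\to0$. Hence a monomial with at least two factors contributes $O(t^2)$ to $F$. A single factor contributes a multiple of $1-\cos t\psi_\ell$. Thus $F'(0)=0$, and $|F''|\le\Lambda\sigma^2$ gives the second inequality.

If $\Lambda=1$, Theorem 2.4 shows that $\arccos F$ has Lipschitz constant at most $\sigma$. This proves the last claim. ∎

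The next statement expresses the bound through the additive operator (2.1). For positive $\nu_\ell$, put
$$\chi=\Big(\sum_\ell N_\ell^2/\nu_\ell^2\Big)^{1/2}.\tag{3.2}$$

**Corollary 3.2.** *A $\Lambda$-stable cycle with at most $N_\ell$ smoothing steps on level $\ell$ satisfies*
$$\|v-E^*v\|\le\pi\Lambda\chi\,(T(\nu)v,v)^{1/2}\quad\text{for all }v,\tag{3.3}$$
$$1-\|E\|\le\tfrac12\pi^2\Lambda\chi^2\lambda(\nu).\tag{3.4}$$

*Proof.* For $\|v\|=1$ we have $(T_\ell v,v)=\sin^2(\psi_\ell/2)$, and hence $\psi_\ell\le\pi(T_\ell v,v)^{1/2}$. The Cauchy–Schwarz inequality gives
$$\sum_\ell N_\ell\psi_\ell\le\pi\chi\,(T(\nu)v,v)^{1/2}.\tag{3.5}$$
Insert this into (3.1). For (3.4), take an eigenvector of $T(\nu)$ for $\lambda(\nu)$. ∎

**Remark 3.3.** The cosine bound is sharp. Let $J$ be even and $V_\ell=\mathbb R^2$. Let $S_\ell$ be the reflection in the line at angle $(-1)^\ell\psi/2$ from $v$. Then $S_J\cdots S_1$ is a rotation by $J\psi=\sigma$.

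Some stability assumption is necessary. If $M_1=\varepsilon A^{-1}$, then one smoothing step multiplied by $1/\varepsilon$ solves the problem.

The proof uses stability only on the deformed hierarchies. These add one vector to each coarse space and change each $S_\ell$ by a matrix of rank at most two.

### 3.2. Arbitrary Methods

A nonlinear method can exploit special features of a problem, such as a small number of distinct eigenvalues. The next theorem shows that this advantage can be lost when the hierarchy is enlarged.

We say that a hierarchy *dominates* the given one if it is a hierarchy with $J$ levels for a matrix $\operatorname{diag}(A,\dots,A)$ and its operators satisfy
$$T_\ell'\ge\tfrac12\operatorname{diag}(T_\ell,\dots,T_\ell),\qquad \ell=1,\dots,J.$$
It then has $\lambda'(\nu)\ge\lambda(\nu)/2$ for all $\nu$. A smoothing step on its level $\ell$ is still charged $c_\ell$, so work is counted per block.

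**Theorem 3.4.** *Let $N=(N_1,\dots,N_J)$ be nonnegative integers with $\lambda(N)\le1/4$. There are a dominating hierarchy and an initial error of norm 1 with the following property. Every method with at most $N_\ell$ smoothing steps on level $\ell$ leaves an error of norm at least*
$$\exp\big(-\tfrac52\lambda(N)\big)>\tfrac12 .$$

*Proof.* Let $v$ be a unit eigenvector for $\lambda(N)$, and put $\theta_\ell=(T_\ell v,v)^{1/2}$. Then $\sum N_\ell^2\theta_\ell^2=\lambda(N)$, so $\theta_\ell\le1/2$ whenever $N_\ell\ge1$. On these levels take the nodes and coefficients of Lemma 2.5 for $\theta_\ell$ and $d=N_\ell$. On the other levels take the single node 1 with coefficient 1.

Tensor products give points $x^{(i)}\in\prod_\ell[\theta_\ell^2,1]$ and numbers $\alpha_i$ such that $g(0)=\sum_i\alpha_ig(x^{(i)})$ whenever $g$ has degree at most $N_\ell$ in its $\ell$th variable. We have $\operatorname{artanh}\theta\le1.1\,\theta$ on $[0,1/2]$ and $\cosh s\le e^{s^2/2}$. Therefore
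$$\alpha:=\sum_i|\alpha_i|\le\exp\big(\tfrac52\lambda(N)\big).$$

Let $\Pi$ be the orthogonal projector onto $v$, and let $Q=I-\Pi$. Take one block for each $i$, with the spaces $V_\ell+\operatorname{span}\{v\}$ and the operators
$$S_\ell^{(i)}=QS_\ell Q+\big(1-2x_\ell^{(i)}\big)\Pi .$$
These have norm at most 1 and define a hierarchy. It dominates the given one, because
$$T_\ell^{(i)}=QT_\ell Q+x_\ell^{(i)}\Pi\ \ge\ QT_\ell Q+\Pi T_\ell\Pi\ \ge\ \tfrac12T_\ell .$$

Let the initial error in block $i$ be $(|\alpha_i|/\alpha)^{1/2}v$. In that block, $v$ is an eigenvector of both $D_\ell^{(i)}$ and its adjoint, with eigenvalue $2x_\ell^{(i)}$. By Lemma 2.1, any run of any method multiplies block $i$ by $g(x^{(i)})$, for one polynomial $g$ of the above degrees with $g(0)=1$. The norm of the final error is
$$\Big(\sum_i\frac{|\alpha_i|}{\alpha}\,g(x^{(i)})^2\Big)^{1/2}\ge\frac1\alpha\Big|\sum_i\alpha_ig(x^{(i)})\Big|=\frac1\alpha .\qquad∎$$

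## 4. A Randomized Momentum Cycle

The N-cycle of [16] restarts its momentum in every coarse-level solve. The R-cycle keeps one momentum vector for all levels and chooses the next level at random.

### 4.1. R-cycle MG Method

Fix probabilities $q_1,\dots,q_J>0$, and put
$$a_k=\frac{k+1}2,\qquad s_k=\frac{k(k+1)}4 .$$
Then $s_{k+1}=s_k+a_k$ and $a_k^2\le s_{k+1}$. Let $z^0=x^0$ be the initial guess. In step $k$, draw a level $\ell$ independently with probability $q_\ell$, and set
$$\begin{aligned}y^k&=(s_kx^k+a_kz^k)/s_{k+1},& d^k&=I_\ell\bar M_\ell I_\ell^T(b-Ay^k),\\ x^{k+1}&=y^k+d^k,& z^{k+1}&=z^k+a_kq_\ell\,d^k.\end{aligned}\tag{4.1}$$
After $K$ steps, the expected number of visits to level $\ell$ is
$$\nu_\ell=Kq_\ell .$$
The recurrence contains no spectral information and does not depend on $K$.

As written, each step works on the finest level. Algorithm 4.1 avoids this by using the variable $u^k=s_k(x^k-z^k)$.

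**Algorithm 4.1** R-cycle MG with $K$ steps

1. $\ell\leftarrow1$, $z_1\leftarrow x^0$, $u_1\leftarrow0$, $f_1\leftarrow b$, $g_1\leftarrow0$
2. **for** $k=0,\dots,K-1$ **do**
3. &emsp;Draw a level $j$ with probability $q_j$
4. &emsp;**Restriction:** while $\ell<j$, set $f_{\ell+1}\leftarrow R_\ell(f_\ell-A_\ell z_\ell)$, $g_{\ell+1}\leftarrow R_\ell(g_\ell-A_\ell u_\ell)$, $z_{\ell+1}\leftarrow0$, $u_{\ell+1}\leftarrow0$, $\ell\leftarrow\ell+1$
5. &emsp;**Prolongation:** while $\ell>j$, set $\ell\leftarrow\ell-1$, $z_\ell\leftarrow z_\ell+P_\ell z_{\ell+1}$, $u_\ell\leftarrow u_\ell+P_\ell u_{\ell+1}$
6. &emsp;**Smoothing:** $d\leftarrow\bar M_\ell\big[f_\ell-A_\ell z_\ell+(g_\ell-A_\ell u_\ell)/s_{k+1}\big]$
7. &emsp;**Momentum:** $z_\ell\leftarrow z_\ell+a_kq_\ell d$, $u_\ell\leftarrow u_\ell+s_{k+1}(1-a_kq_\ell)d$
8. **end for**
9. Execute line 5 with $j=1$ and return $z_1+u_1/s_K$

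**Lemma 4.1.** *Algorithm 4.1 returns the iterate $x^K$ of (4.1). Its expected cost is $O\big(\gamma(c_1+\sum_\ell\nu_\ell c_\ell)\big)$.*

*Proof.* From (4.1),
$$y^k=z^k+u^k/s_{k+1},\qquad u^{k+1}=u^k+s_{k+1}(1-a_kq_\ell)d^k .$$
When its current level is $\ell$, the algorithm maintains $z^k=\sum_{i\le\ell}I_iz_i$ and $u^k=\sum_{i\le\ell}I_iu_i$. It also maintains
$$f_i=I_i^T\Big(b-A\sum_{j<i}I_jz_j\Big),\qquad g_i=-I_i^TA\sum_{j<i}I_ju_j\qquad(i\le\ell).$$
Lines 4 and 5 preserve these identities. They show that the bracket in line 6 equals $I_\ell^T(b-Ay^k)$, so line 7 performs the required update.

Moving from level $\ell$ to level $j$ and smoothing there costs $O(\gamma(c_\ell+c_j))$. Sum over the steps and take expectations. ∎

### 4.2. Convergence

**Theorem 4.2.** *On every hierarchy, let $e$ be the initial error and $e^K$ the error after $K\ge1$ steps of the R-cycle. Then*
$$\mathbb E\|e^K\|^2\le\Big(\big(I+\tfrac14T(\nu)\big)^{-1}e,\,e\Big)\le\frac{\|e\|^2}{1+\lambda(\nu)/4}.\tag{4.2}$$

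*Proof.* Let $B=T(q)$. Its kernel is annihilated by every $T_\ell$, and the error component in this kernel never changes. We may therefore restrict to the range of $B$ and assume that $B$ is invertible. Write $|w|^2=(B^{-1}w,w)$.

In this proof, $x^k,y^k,z^k$ denote the errors of the vectors in (4.1), and $y=y^k$. Then
$$x^{k+1}=y-T_\ell y,\qquad z^{k+1}=z^k-a_kq_\ell T_\ell y .$$
Since $0\le T_\ell\le I$,
$$\|x^{k+1}\|^2\le\|y\|^2-(T_\ell y,y).$$
Since $q_\ell^2T_\ell\le B$, we have $(q_\ell T_\ell y,\xi)^2\le(T_\ell y,y)(B\xi,\xi)$ for all $\xi$. That is,
$$|q_\ell T_\ell y|^2\le(T_\ell y,y).$$

Fix a vector $w$ and put $\Phi_k=s_k\|x^k\|^2+|z^k-w|^2$. The mean of $q_\ell T_\ell$ is $B$, and $a_k^2\le s_{k+1}$. Hence, conditionally on the first $k$ steps,
$$\begin{aligned}\mathbb E\,\Phi_{k+1}&\le s_{k+1}\|y\|^2-2a_k(y,z^k-w)+|z^k-w|^2\\ &=-s_{k+1}\|y\|^2+2s_k(y,x^k)+2a_k(y,w)+|z^k-w|^2\\ &\le\Phi_k+a_k\|w\|^2 .\end{aligned}$$
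The equality uses $a_kz^k=s_{k+1}y-s_kx^k$. The last inequality uses $s_{k+1}=s_k+a_k$.

Summing over $k$ gives
$$\mathbb E\|e^K\|^2\le\|w\|^2+|e-w|^2/s_K .$$
For $w=(I+s_KB)^{-1}e$, the right-hand side equals $((I+s_KB)^{-1}e,e)$. Finally, $s_KB\ge T(\nu)/4$. ∎

## 5. Optimality of the R-cycle

### 5.1. Comparison with Stable Cycles

The operator $T(\nu)$ appears in both (3.3) and (4.2). Combining the two gives our main result.

**Theorem 5.1.** *Fix a hierarchy and an initial error $e$. Let $E$ be the error operator of any $\Lambda$-stable cycle with at most $N_\ell$ smoothing steps on level $\ell$. This cycle may be chosen with knowledge of the hierarchy and of $e$. Then the R-cycle satisfies*
$$\mathbb E\|e^K\|^2\le\|Ee\|^2+4\pi^2\Lambda^2\sum_{\ell=1}^J\frac{N_\ell^2}{\nu_\ell^2}\;\|e\|^2.\tag{5.1}$$
*If moreover $\|E\|\le\rho<1$, then, with $\chi$ from (3.2),*
$$\mathbb E\|e^K\|^2\le\Big(1+\frac{1-\rho}{2\pi^2\Lambda\chi^2}\Big)^{-1}\|e\|^2.\tag{5.2}$$

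*Proof.* Put $v=(I+\frac14T(\nu))^{-1}e$ and
$$Z=(e,v)=\|v\|^2+\tfrac14(T(\nu)v,v).$$
By Theorem 4.2, $\mathbb E\|e^K\|^2\le Z$. By (3.3),
$$(e-Ee,v)\le\pi\Lambda\chi\,\|e\|\,(T(\nu)v,v)^{1/2}.\tag{5.3}$$
The Cauchy–Schwarz inequality now gives
$$Z\le\|Ee\|\,\|v\|+2\pi\Lambda\chi\|e\|\cdot\tfrac12(T(\nu)v,v)^{1/2}\le\big(\|Ee\|^2+4\pi^2\Lambda^2\chi^2\|e\|^2\big)^{1/2}Z^{1/2}.$$
This proves (5.1). Estimate (5.2) follows from (3.4) and (4.2). ∎

It remains to choose the probabilities without knowing the competing cycle. The first choice spends the same expected smoothing work on every level.

**Corollary 5.2.** *Let $q_\ell$ be proportional to $1/c_\ell$. Consider any hierarchy and any $\Lambda$-stable cycle with work at most $W$, where $W\ge c_1$.*

*(i) Let $0<\delta\le1$. After expected work $O(\gamma J\Lambda W/\delta)$, and at every later step, the R-cycle satisfies*
$$\mathbb E\|e^K\|^2\le\|Ee\|^2+\delta^2\|e\|^2\qquad\text{for every }e .$$

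*(ii) If $\|E\|\le\rho<1$, the R-cycle halves the error with expected work $O\big(\gamma JW\sqrt{\Lambda/(1-\rho)}\big)$.*

*Proof.* We have $\nu_\ell=w/c_\ell$ with $w=K/\sum_ic_i^{-1}$. One step increases $w$ by at most $c_1$. By Lemma 4.1, the expected work is $O(\gamma(c_1+Jw))$. Moreover,
$$\chi^2=\sum_\ell(N_\ell c_\ell/w)^2\le(W/w)^2 .$$
For (i), use (5.1) with $w\ge2\pi\Lambda W/\delta$. For (ii), use (5.2) with $w\ge\pi W\sqrt{6\Lambda/(1-\rho)}$. ∎

The same estimates locate the complexity of a hierarchy. Put
$$W_*=\lambda_{\min}\Big(\sum_\ell c_\ell^{-2}T_\ell\Big)^{-1/2}.$$
By (3.4), every stable cycle that halves the error has work at least $W_*/\pi$. By (4.2), the R-cycle halves it with expected work $O(\gamma(c_1+JW_*))$.

The standard cycles of linear complexity spend geometrically decreasing work on the coarse levels. Against such cycles, a second choice of probabilities removes the factor $J$.

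**Corollary 5.3.** *Let $q_\ell$ be proportional to $1/(\ell^2c_\ell)$, and let $K=\lceil\sum_\ell c_1/(\ell^2c_\ell)\rceil$. This R-cycle has expected cost $O(\gamma c_1)$. Suppose that some $\Lambda$-stable cycle has $\|E\|\le\rho<1$ and $N_\ell c_\ell\le C_0\ell^{-3}c_1$ for all $\ell$. Then*
$$\mathbb E\|e^K\|^2\le\Big(1+\frac{3(1-\rho)}{\pi^4\Lambda C_0^2}\Big)^{-1}\|e\|^2 .$$

*Proof.* The sum defining $K$ is at least 1. Hence $c_1/(\ell^2c_\ell)\le\nu_\ell\le2c_1/(\ell^2c_\ell)$. Lemma 4.1 gives the cost. Also $\chi^2\le C_0^2\sum\ell^{-2}\le C_0^2\pi^2/6$, and (5.2) applies. ∎

Thus every uniform convergence theorem for a cycle in Remark 2.3, with boundedly many fine-level steps and geometrically decaying work per level, carries over to this one R-cycle. The next result shows that the factor $J$ cannot be removed without some decay assumption.

**Proposition 5.4.** *Let $c_\ell=n_\ell=2^{2J-\ell}$, so that $\gamma\le2$. There are $J$ hierarchies with these dimensions and the following properties. On each of them, some stable cycle with work $5c_1$ halves the error. On at least one of them, a method fails to halve the error if its expected work is at most $Jc_1/8$ and the distribution of its step counts does not depend on the hierarchy or the initial error.*

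*Proof.* Let $A=I$, and let $V_\ell$ be spanned by the first $n_\ell$ coordinate vectors. For $j=1,\dots,J$, put $\theta=2^{-j}$ and $d=\lfloor2^{j-2}\rfloor$. Let $X$ be a diagonal matrix on $V_J$ whose entries are the nodes of Lemma 2.5, followed by ones. The $j$th hierarchy has $D_j=2X$ on $V_J$ and $D_1=I$ on $V_J^\perp$. All other blocks of the $D_\ell$ are zero.

Let $g$ be the Chebyshev error polynomial of degree $2^j$ for $[\theta^2,1]$, normalized by $g(0)=1$. Since $|g|\le1$ on $[0,1]$, the cycle $S_1g(T_j)$ is stable. Its work is $c_1+2\cdot2^jc_j=5c_1$. On the $j$th hierarchy, its error operator vanishes on $V_J^\perp$ and has norm at most $1/\cosh2$ on $V_J$.

If a method has expected work at most $Jc_1/8$, then $\mathbb EN_j\le2^{j-4}$ for some $j$. So $N_j\le d$ with probability at least $3/4$. On the $j$th hierarchy, choose the unit initial error in $V_J$ whose coordinates at the nodes are $(|\alpha_i|/\sum|\alpha_i|)^{1/2}$. As in the proof of Theorem 3.4, when $N_j\le d$ the final error has norm at least
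$$1/\cosh(2d\operatorname{artanh}\theta)\ge1/\cosh0.55 .$$
Its mean square therefore exceeds $1/2$. ∎

### 5.2. Comparison with Nonlinear Cycles

We now allow all methods of section 2.2, including random ones. For a schedule $N=(N_1,\dots,N_J)$, let $m_*$ be the least positive integer $m$ such that some method halves the error on every dominating hierarchy with at most $mN_\ell$ smoothing steps on level $\ell$.

**Theorem 5.5.** *(i) Let $N_\ell\ge\ell$ be integers, and put $\mu=\max\{1,\lambda(N)^{-1/2}\}$. On every hierarchy,*
$$\tfrac12\mu\le m_*\le36\mu .$$
*The upper bound is achieved by an R-cycle that is abandoned if it exceeds its budget.*

*(ii) Suppose that some method with work at most $W$, where $W\ge c_1$, halves the error on every dominating hierarchy. Then the R-cycle of Corollary 5.2 halves the error on the given hierarchy with expected work $O(\gamma JW)$.*

*Proof.* (i) If $m\le\frac12\lambda(N)^{-1/2}$, then $\lambda(mN)\le1/4$, and Theorem 3.4 excludes every method. This proves the lower bound, including the case $\mu=\infty$.

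For the upper bound, put $m=\lceil8\mu\rceil$ and run the R-cycle with $\nu_\ell=mN_\ell$. On a dominating hierarchy, $\lambda'(\nu)\ge32$. Hence (4.2) bounds the mean square error by $\|e\|^2/9$.

Return the initial guess instead if some level $\ell$ is drawn more than $2\nu_\ell$ times. By Chernoff's bound, this has probability at most
$$\sum_\ell e^{-\nu_\ell/3}\le\sum_\ell e^{-8\ell/3}<\tfrac18 .$$
Since $\frac19+\frac18<\frac14$, the resulting method halves the error. Each visit uses two smoothing steps, so level $\ell$ receives at most $4mN_\ell\le36\mu N_\ell$ of them.

(ii) The method makes at most $N_\ell=\lfloor W/c_\ell\rfloor$ steps on level $\ell$. So $\lambda(N)>1/4$ by Theorem 3.4. With $\nu_\ell=w/c_\ell$ and $w\ge7W$ we obtain $\lambda(\nu)>12$, and (4.2) applies. ∎

Finally, (5.1) extends to nonlinear methods that do not increase the error, once the given problem is one block of a suitable larger problem.

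**Theorem 5.6.** *Fix a hierarchy, an error $e\ne0$, a schedule $N$ and an R-cycle. There are a second hierarchy, for finitely many copies of $A$, and an error $e'$ with $\|e'\|=\|e\|$, with the following property. Apply any method with at most $N_\ell$ smoothing steps on level $\ell$ to the direct sum of the two hierarchies, starting from the error $(e,e')$. If it does not increase the norm of the error, then the first block $\tilde e$ of its final error satisfies*
$$\mathbb E\|e^K\|^2\le\|\tilde e\|^2+32\pi^2\chi^2\|e\|^2 .$$

*Proof.* Let $v$ be the vector in the proof of Theorem 5.1, normalized to length 1. Let $D(t)$ be its deformation from Theorem 3.1, and put $\sigma=\sum N_\ell\psi_\ell$.

The functions $F(t)=(p(D(t))e,v)$, for $p$ as in Lemma 2.1, span a finite-dimensional space of exponential sums of type $\sigma$. On this space, $|F(0)-F(1)|\le\sigma\sup|F|$. By the bipolar theorem in finite dimensions, there are finitely many $t_i$ and $\beta_i$ such that
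$$F(0)-F(1)=\sum_i\beta_iF(t_i),\qquad \beta:=\sum_i|\beta_i|\le2\sigma .$$
Take the direct sum of the hierarchies $D(t_i)$, with errors $e_i'=(|\beta_i|/\beta)^{1/2}e$. If $\beta=0$, take one copy of the given problem instead.

The method applies the same polynomial $p$ in all blocks, and its final error has norm at most $\sqrt2\|e\|$. By the Cauchy–Schwarz inequality,
$$(e-\tilde e,v)=F(0)-F(1)\le\sum_i|\beta_i|\,\|p(D(t_i))e\|\le2\sqrt2\,\sigma\|e\| .$$
By (3.5), this is (5.3) with $\tilde e$ in place of $Ee$ and $\Lambda=2\sqrt2$. The rest of the proof of (5.1) is unchanged. ∎

## 6. An Application to Unsmoothed Aggregation

The experiments in [16] use unsmoothed aggregation. For the model problem, we can determine how fast the number of visits must grow for any stable cycle.

**Example 6.1.** Put $m_\ell=2^{\ell-1}$. Let $A$ be the Dirichlet Laplacian, with diagonal $2d$ and neighbor entries $-1$, on a $d$-dimensional grid with $m_J$ points in each direction. Aggregate cubes of $2^d$ points, and use Gauss–Seidel smoothers. Below, $c$ and $C$ are positive constants that do not depend on $J$.

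The matrix $A_\ell$ is $m_\ell^{d-1}$ times the same stencil on the coarse grid. Its strictly lower triangular part has Euclidean norm at most half of its constant diagonal. Also,
$$M_\ell+M_\ell^T=M_\ell\big(\operatorname{diag}(A_\ell)+A_\ell\big)M_\ell^T .$$
Hence the eigenvalues of $\bar M_\ell$ lie between $cm_\ell^{1-d}$ and $Cm_\ell^{1-d}$.

For the lower bound, normalize $A^{-1}\mathbf 1$ to obtain $v$. Testing with the lowest eigenvector of $A$ gives $\mathbf 1^TA^{-1}\mathbf 1\ge cm_J^{d+2}$. Since $I_\ell^T\mathbf 1=m_\ell^d\mathbf 1$, we obtain
$$(T_\ell v,v)\le Cm_\ell/m_J^2 .$$
Consider any $\Lambda$-stable cycle with $N_\ell\le C\tau^\ell$, where $\tau\ge1$. Theorem 3.1 gives
$$1-\|E\|\le C\Lambda\,(\tau^2/2)^J .$$
So no stable cycle with $\tau<\sqrt2$ converges uniformly, whatever its coefficients or visiting order.

Moreover, every $\psi_\ell$ is at most $Cm_J^{-1/2}$. A stable cycle that halves the error must therefore contain a monomial with at least $cm_J^{1/2}$ factors. That many smoothing steps must be performed one after another, however many processors are available.

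For the upper bound, let $Q_\ell$ average over the aggregates of level $\ell$, with $Q_1=I$ and $Q_{J+1}=0$. Given any $v$, write $(Q_\ell-Q_{\ell+1})v=I_\ell v_\ell$. The discrete Poincaré and Friedrichs inequalities bound the Euclidean norm of $I_\ell v_\ell$ by $Cm_\ell\|v\|$. Thus $v_\ell^T\bar M_\ell^{-1}v_\ell\le Cm_\ell\|v\|^2$, and
$$\|v\|^2=\sum_\ell(v,I_\ell v_\ell)\le C\|v\|\,(T(\nu)v,v)^{1/2}\Big(\sum_\ell m_\ell/\nu_\ell^2\Big)^{1/2}.$$
If $\nu_\ell$ is of order $\tau^\ell$ with $\tau>\sqrt2$, then $\lambda(\nu)\ge c$. The R-cycle then converges uniformly in mean square, and its expected cost is linear when $\tau<2^d$. The critical cycle index is therefore $\sqrt2$ in every dimension.

## 7. Conclusions

For SPD problems on Galerkin hierarchies with nonexpansive smoothers, one weighted additive operator limits what any stable cycle can achieve. The same operator bounds the error of a randomized momentum cycle. When the level costs decrease geometrically, tuning a stable cycle to the problem can therefore save at most a factor $O(J)$ in the work needed to halve the error. Against cycles of linear cost with geometrically decaying work per level, the saving is at most a constant.

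The guarantees for the R-cycle hold in mean square and in exact arithmetic, and we have not tested it numerically. Our bounds for nonlinear or unstable cycles concern enlarged hierarchies, and such cycles can be faster on a particular one. We do not know whether a deterministic cycle can attain the factor $J$, or how the lower bound extends to non-SPD problems.

## References

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan, Even faster accelerated coordinate descent using non-uniform sampling, in Proc. ICML, 2016.

[2] O. Avnat and I. Yavneh, On the recursive structure of multigrid cycles, arXiv:2010.00626.

[3] O. Axelsson and P. S. Vassilevski, Algebraic multilevel preconditioning methods, I, Numer. Math., 56 (1989), pp. 157–177.

[4] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, Quantum lower bounds by polynomials, J. ACM, 48 (2001), pp. 778–797.

[5] R. P. Boas, Entire Functions, Academic Press, New York, 1954.

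[6] J. H. Bramble, J. E. Pasciak, and J. Xu, Parallel multilevel preconditioners, Math. Comp., 55 (1990), pp. 1–22.

[7] O. Fercoq and P. Richtárik, Accelerated, parallel, and proximal coordinate descent, SIAM J. Optim., 25 (2015), pp. 1997–2023.

[8] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, Numer. Math., 33 (1979), pp. 181–193.

[9] M. Griebel and P. Oswald, Stochastic subspace correction methods and fault tolerance, Math. Comp., 89 (2020), pp. 279–312.

[10] P. R. Halmos, Normal dilations and extensions of operators, Summa Brasil. Math., 2 (1950), pp. 125–134.

[11] X. Hu, P. S. Vassilevski, and J. Xu, Comparative convergence analysis of nonlinear AMLI-cycle multigrid, SIAM J. Numer. Anal., 51 (2013), pp. 1349–1369.

[12] Y. T. Lee and A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, in Proc. FOCS, 2013.

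[13] J. Lottes, Optimal polynomial smoothers for multigrid V-cycles, arXiv:2202.08830.

[14] A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] Y. Nesterov and S. U. Stich, Efficiency of the accelerated coordinate descent method on structured optimization problems, SIAM J. Optim., 27 (2017), pp. 110–123.

[16] C. Niu and X. Hu, Momentum accelerated multigrid methods, arXiv:2006.16986. Revised, with Y. He, as Rejuvenating AMLI-cycle: From Chebyshev polynomials to momentum acceleration.

[17] Y. Notay and P. S. Vassilevski, Recursive Krylov-based multigrid cycles, Numer. Linear Algebra Appl., 15 (2008), pp. 473–487.

[18] J. Schmitt, S. Kuckuk, and H. Köstler, EvoStencils: A grammar-based genetic programming approach for constructing efficient geometric multigrid methods, Genet. Program. Evolvable Mach., 22 (2021), pp. 511–537.

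[19] P. S. Vassilevski, Multilevel Block Factorization Preconditioners, Springer, New York, 2008.

[20] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, arXiv:1605.08003.

[21] J. Xu and L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, J. Amer. Math. Soc., 15 (2002), pp. 573–597.

[22] C. Zalka, Grover's quantum searching algorithm is optimal, Phys. Rev. A, 60 (1999), pp. 2746–2751.
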